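# REWARD MARGINS IN RLHF: SHARP KL THRESHOLDS FOR THE AXIOMS OF SOCIAL CHOICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regularized Bradley–Terry reward fitted to majority labels satisfies Pareto optimality, majority consistency, pairwise majority consistency, and Condorcet consistency. The policy trained on it need not, because the KL penalty lets the reference policy overturn small reward gaps. We determine how much KL regularization each axiom can survive. With $n$ responses and a quadratic score penalty, the threshold has order $n^{-1}$ for Pareto optimality, $n^{-2/3}$ for pairwise majority consistency, and $n^{-1/3}$ for majority and Condorcet consistency. We find the exact leading constants, and the order of each threshold for every $n$ and every penalty strength. The proofs rest on two facts about the estimator. It preserves majorization, so unanimity produces the most widely spread rewards, and under unanimity the rewards follow a parabolic law on an interval of width $\Theta(n^{1/3})$. We then optimize the penalty. No fixed penalty in a general convex class improves on the rates $n^{-1}$, $n^{-1/2}$, and $1$. The classical logistic penalty attains all three at once, with the best constants for its slope.

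## 1 INTRODUCTION

Reinforcement Learning from Human Feedback (RLHF) aligns a language model in two stages (Ouyang et al., 2022). A reward is fitted to pairwise comparisons under the Bradley–Terry (BT) model (Bradley & Terry, 1952). A policy then maximizes this reward minus $\beta$ times its Kullback–Leibler (KL) divergence from a reference policy.

When labelers disagree, this pipeline is a voting rule, and it can be tested against Pareto optimality (PO), majority consistency (MC), pairwise majority consistency (PMC), and Condorcet consistency (CC). Standard BT training ranks by Borda count and satisfies only PO (Siththaranjan et al., 2024). Anonymous (2026) shows that majority labels recover all four axioms at the reward stage, provided the reward model can interpolate the candidate set.

Much less is known at the policy stage. Anonymous (2026, Theorem D.2) preserves the reward order for $\beta$ below a threshold that depends on the profile, but an axiom concerns all profiles at once. The best uniform guarantee we know follows from Eq. (B.5) of that paper: with $n$ responses and penalty strength $\lambda$, every comparison required by an axiom has reward gap at least $1/(\lambda+n/4)$. This bound does not distinguish the axioms, which leads us to ask:

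*How large a KL coefficient can each axiom survive, and which score penalty lets it survive the most?*

The answer for an axiom $X$ is $\Gamma_X/B$, where $B$ is the log-range of the reference policy and the *margin* $\Gamma_X$ is the smallest reward gap on any comparison that $X$ requires (Section 2). Table 1 gives the margins.

**Table 1:** Margins under majority labels, to leading order as $n\to\infty$ with the penalty fixed. The policy satisfies $X$ on all profiles if and only if $\beta B<\Gamma_X$.

| Penalty | Statement | PO | PMC | MC and CC | Source |
|---|---|---|---|---|---|
| Quadratic | lower bound | $4/n$ | $4/n$ | $4/n$ | Anonymous (2026) |
| Quadratic | sharp | $4/n$ | $\frac13\big(\frac{16\pi^2}{\lambda n^2}\big)^{1/3}$ | $\big(\frac{4}{\pi^2\lambda^2 n}\big)^{1/3}$ | Theorem 3.1 |
| Any, slope $s$ | upper bound | $4/n$ | $\pi/\sqrt{6sn}$ | $\log(1+1/s)$ | Theorem 5.1 |
| Logistic, slope $\lambda$ | sharp | $4/n$ | $\pi/\sqrt{6\lambda n}$ | $\log(1+1/\lambda)$ | Theorem 5.2 |

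**Main technical result: three scales.** The known bound is asymptotically tight for PO, but it is too small by a factor of order $n^{1/3}$ for PMC and $n^{2/3}$ for MC and CC (Section 3). Pareto optimality, usually regarded as the mildest axiom, is the most fragile by a polynomial factor. Rescaling the reward multiplies all margins equally, so it cannot remove this separation. The fractional exponents come from the reward vector of a unanimous profile, which we show to be extremal and then compute (Section 4).

**The penalty decides how robust the ranking is.** Every penalty we consider produces the same reward ranking, yet the margins differ greatly. Replacing the quadratic penalty by fictitious comparisons against a response of reward zero makes the Condorcet margin bounded below independently of $n$. Among penalties of the same slope, this choice is asymptotically optimal for all four axioms simultaneously (Section 5).

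### 1.1 Related Work

Axiomatic studies of RLHF mostly concern the order of the learned rewards (Siththaranjan et al., 2024; Ge et al., 2024; Hollender & Kraiczy, 2026); Halpern et al. (2026) survey the area. Ge et al. observe that PO implies PMC for rules that see only majority labels, which anticipates $\Gamma_{\rm PO}\le\Gamma_{\rm PMC}$ but not the size of the separation. Nasipuri et al. (2026) impose a chosen margin through a linear program, whereas we compute the margins that BT training produces.

The closest analysis of reward values is that of Song et al. (2023), who fit a single ranking with rewards confined to $[0,1]$. They obtain Beta limits for power losses, and for the BT loss they show that the limit has atoms at both endpoints. With a score penalty the range grows with $n$, and we obtain an explicit limit for the BT loss, down to individual gaps.

That tournament scores are majorized by $(0,\dots,n-1)$ is classical (Landau, 1953; Aldous & Kolesnik, 2018). We transfer this from scores to fitted rewards, using a differencing argument from spectral seriation (Atkins et al., 1998). The logistic penalty is also well known (Newman, 2023; Glickman, 2026), as is the fact that convex penalties preserve the score order (see Szczecinski, 2026). Parabolic profiles are familiar for particles with short-range repulsion (Oelschläger, 1990), our first-order conditions resemble the equations of Lieb & Liniger (1963), and cube-root growth appears for rigged Elo ratings (Shah, 2024). Our proofs use no results from these works.

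## 2 PRELIMINARIES

**Reward modeling.** Fix responses $y_1,\dots,y_n$ with $n\ge3$. A *profile* is a nonempty finite list of strict rankings of the responses, and $P_{ij}$ is the fraction that place $y_i$ above $y_j$. Following Anonymous (2026), define the majority labels and Copeland scores
$$q_{ij}=\mathbb 1[P_{ij}>\tfrac12]+\tfrac12\mathbb 1[P_{ij}=\tfrac12],\qquad b_i=\sum_{j\ne i}q_{ij}.$$

A *penalty* is an even $C^2$ function $h$ with $h(0)=0$ and $h''>0$. Its *slope* is $s=\lim_{t\to\infty}h'(t)\in(0,\infty]$. The reward $r\in\mathbb R^n$ minimizes the strictly convex, coercive objective
$$\sum_{i\ne j}q_{ij}\log(1+e^{r_j-r_i})+\sum_i h(r_i).\tag{2.1}$$
Our two main examples, for $\lambda>0$, are
$$\textit{quadratic: } h(t)=\tfrac\lambda2t^2,\qquad \textit{logistic: } h(t)=2\lambda\log\cosh(t/2).$$
The first gives the estimator of Anonymous (2026). The second has slope $\lambda$. It amounts to giving each response $\lambda$ wins and $\lambda$ losses against a fictitious response of reward zero.

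With $\sigma(u)=1/(1+e^{-u})$, the first-order conditions are
$$h'(r_i)+\sum_{j\ne i}\sigma(r_i-r_j)=b_i.\tag{2.2}$$
Summing them gives $\sum_ih'(r_i)=0$. They can also be written as
$$G(r_i)=b_i+\tfrac12,\qquad G(t):=h'(t)+\sum_{j=1}^n\sigma(t-r_j).\tag{2.3}$$
Since $G$ is strictly increasing, $r$ and $b$ induce the same weak order.

**Policy optimization.** For a full-support reference $\pi_{\rm ref}$ and $\beta>0$, the optimal KL-regularized policy is $p_i\propto\pi_{\rm ref}(y_i)e^{r_i/\beta}$. The *log-range* of the reference is $B=\max_{i,j}\log(\pi_{\rm ref}(y_j)/\pi_{\rm ref}(y_i))$.

### 2.1 Axioms and Margins

**Definition 2.1 (Required pairs).** On a given profile, an ordered pair $(i,j)$ with $i\neq j$ is required by

1. PO, if $P_{ij}=1$;
2. MC, if more than half of the rankings put $y_i$ first;
3. PMC, if the strict majority relation is a linear order and $P_{ij}>1/2$;
4. CC, if $y_i$ is a Condorcet winner, that is, $P_{ik}>1/2$ for all $k\ne i$.

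The policy *satisfies* an axiom if $p_i>p_j$ for every required pair on every profile.

**Definition 2.2 (Margin).** The margin $\Gamma_X$ is the minimum of $r_i-r_j$ over all profiles and all pairs $(i,j)$ required by $X$.

The minimum is attained because there are finitely many label matrices. It is positive because every required pair has $b_i-b_j\ge1$. For PO this inequality follows from $q_{ij}=1$ and $q_{ik}\ge q_{jk}$ for all other $k$; for the other axioms it is immediate.

**Proposition 2.1.** *For every full-support reference, the policy satisfies $X$ if and only if $\beta B<\Gamma_X$. Moreover, $\Gamma_{\rm MC}=\Gamma_{\rm CC}$.*

We therefore omit MC from the statements below. All proofs are in the appendices.

## 3 THE QUADRATIC PENALTY

### 3.1 Sharp Thresholds

**Theorem 3.1 (Three scales).** *For the quadratic penalty, $\Gamma_{\rm PO}$ is the unique root $g$ of*
$$\lambda g+\tanh(g/2)+(n-2)\tanh(g/4)=1.\tag{3.1}$$
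*For fixed $\lambda$ and $n\to\infty$,*
$$\Gamma_{\rm PO}\sim\frac4n,\qquad \Gamma_{\rm PMC}\sim\frac13\Big(\frac{16\pi^2}{\lambda n^2}\Big)^{1/3},\qquad \Gamma_{\rm CC}\sim\Big(\frac4{\pi^2\lambda^2n}\Big)^{1/3}.$$

In applications $n$ may be small, and averaging the loss over pairs makes the effective $\lambda$ depend on $n$. The next theorem covers these cases. Here $\asymp$ means equality up to absolute constant factors.

**Theorem 3.2 (All sizes and strengths).** *For the quadratic penalty, all $n\ge3$, and all $0<\lambda\le n$,*
$$\Gamma_{\rm PO}\asymp\frac1n,\qquad \Gamma_{\rm PMC}\asymp\log\big(1+(\lambda n^2)^{-1/3}\big),\qquad \Gamma_{\rm CC}\asymp\log\big(1+(\lambda^2n)^{-1/3}\big).$$
*For $\lambda\ge n$, all margins are $\asymp1/\lambda$.*

**Axiomatic implications.** For any fixed $n$, $\beta$, and reference, a small enough $\lambda$ secures MC, PMC, and CC. This remedy does not work for PO, which fails for every $\lambda$ once $\beta B\ge2\log\frac n{n-2}$ (Theorem 5.1). For nine responses, $\beta B\ge0.51$ suffices. These results also apply to the score-complete linear models and interpolating polynomial models of Anonymous (2026), which return the unrestricted reward.

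### 3.2 Why Do the Axioms Separate?

By Eq. (2.3), a reward gap equals a score gap divided by an average of $G'$. Apart from the term $\lambda$, the function $G'(t)$ is a smoothed count of the rewards near $t$. Margins are therefore small where rewards are crowded.

A unanimous pair can sit among $n-2$ tied responses, which gives crowding of order $n$. A transitive majority spreads the rewards over an interval of width of order $n^{1/3}$, so the crowding is of order $n^{2/3}$. A Condorcet winner $y_c$ lies at the upper edge, where Eq. (2.2) limits the crowding to about $\lambda r_c$. The next section shows that $r_c=O(n^{1/3})$ on every profile and makes these estimates precise.

## 4 THE UNANIMOUS REWARD VECTOR

Let $x_1<\dots<x_n$ be the rewards when every labeler submits $y_n\succ\dots\succ y_1$, so that $b_i=i-1$. Write $R=x_n$ and $g_k=x_{k+1}-x_k$. Uniqueness gives $x_{n+1-i}=-x_i$. Every profile to which PMC applies has these labels up to relabeling, so $\Gamma_{\rm PMC}=\min_kg_k$.

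A vector $v$ is *majorized* by $v'$ if they have the same total and, for every $k$, the $k$ largest entries of $v$ sum to at most the $k$ largest entries of $v'$.

**Theorem 4.1 (BT preserves majorization).** *For the quadratic penalty, let $r(b)$ solve Eq. (2.2). If $b$ is majorized by $b'$, then $r(b)$ is majorized by $r(b')$. In particular, for any labels $q_{ij}\in[0,1]$ with $q_{ij}+q_{ji}=1$, the reward is majorized by $x$, and so $\max_i|r_i|\le R$.*

The last conclusion extends to incomplete data. If each pair enters Eq. (2.1) with a weight $\omega_{ij}=\omega_{ji}\in[0,1]$, the minimizer solves Eq. (2.2) for the labels $\omega_{ij}q_{ij}+(1-\omega_{ij})\sigma(r_i-r_j)$.

**Theorem 4.2 (Range and spacing).** *Fix $\lambda>0$. For the quadratic penalty, put $L=(\pi^2n/(4\lambda))^{1/3}$. Then, uniformly in $k$,*
$$R=L+O(1),\qquad \frac1{g_k}=\frac{3\lambda}{\pi^2}(L^2-x_k^2)+O(L),$$
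*and the empirical distribution of the $x_i/L$ converges to the density $\frac34(1-t^2)$ on $[-1,1]$. For the logistic penalty, uniformly in $k$,*
$$R=\pi\sqrt{\frac n{6\lambda}}+O(\log n),\qquad \frac1{g_k}=\frac{6\lambda}{\pi^2}(R-|x_k|)+O(\log n).$$

Theorem 4.2 gives the PMC margin directly. For CC we must also control profiles with cycles below the winner, and Theorem 4.1 does this. The matching example places a cyclic block of about $\sqrt n$ responses just below the top two.

## 5 GENERAL PENALTIES

Can another penalty keep the Copeland ranking and enlarge its margins? We first give the limits of what is possible, with the convention $1/\infty=0$.

**Theorem 5.1 (Limits for every penalty).** *For every fixed penalty of slope $s$,*
$$\Gamma_{\rm PO}\le2\log\frac n{n-2},\qquad \limsup_{n\to\infty}\sqrt n\,\Gamma_{\rm PMC}\le\frac\pi{\sqrt{6s}},\qquad \limsup_{n\to\infty}\Gamma_{\rm CC}\le\log\Big(1+\frac1s\Big).$$
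*Moreover, $\inf_n\Gamma_{\rm CC}>0$ if and only if $s<\infty$.*

**Theorem 5.2 (The logistic penalty attains all three limits).** *For the logistic penalty with fixed $\lambda$,*
$$\Gamma_{\rm PO}\sim\frac4n,\qquad \Gamma_{\rm PMC}\sim\frac\pi{\sqrt{6\lambda n}},\qquad \Gamma_{\rm CC}\to\log\Big(1+\frac1\lambda\Big).$$
*In addition, $\Gamma_{\rm CC}\ge\log(1+1/\lambda)$ for every $n\geq 3$.*

Thus the single condition $\lambda(e^{\beta B}-1)<1$ makes the policy satisfy MC and CC for any number of responses. By Theorem 3.2, a quadratic penalty achieves this at a fixed $\beta B>0$ only if $\lambda$ is retuned to be $O(n^{-1/2})$.

The choice of penalty matters even for a uniform reference, where no ranking is overturned.

**Proposition 5.3 (Probability of the winner).** *Fix $\lambda>0$ and $0<\beta\le1$, and let the reference be uniform. The smallest probability that the policy can assign to a Condorcet winner is $\Theta(n^{-1/3})$ under the quadratic penalty, and the unanimous profile attains this order. Under the logistic penalty it is at least $1/(1+2\lambda)$ for every $n$.*

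## 6 CONCLUSION

Majority labels give the reward all four axioms, but the policy loses them at three different scales of the KL coefficient. The score penalty sets two of these scales, and the logistic penalty is asymptotically optimal for both. No penalty moves the Pareto scale beyond $(4+o(1))/n$.

Our results are theoretical and worst-case. They assume an unrestricted reward and an exactly optimized policy, and the leading constants are asymptotic in $n$. The margins of reward models shared across prompts remain open.

## REFERENCES

David Aldous and Brett Kolesnik. To stay discovered: On tournament mean score sequences and the Bradley–Terry model. *arXiv:1811.06662*, 2018.

Anonymous. Theoretical tensions in RLHF: Reconciling empirical success with inconsistencies in social choice theory. Submission to ICLR 2027, 2026.

Jonathan E. Atkins, Erik G. Boman, and Bruce Hendrickson. A spectral algorithm for seriation and the consecutive ones problem. *SIAM Journal on Computing*, 28(1), 1998.

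Ralph A. Bradley and Milton E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39, 1952.

Luise Ge, Daniel Halpern, Evi Micha, Ariel D. Procaccia, Itai Shapira, Yevgeniy Vorobeychik, and Junlin Wu. Axioms for AI alignment from human feedback. In *NeurIPS*, 2024.

Mark E. Glickman. Regularization in paired comparison models via pseudo-games and phantom players. *arXiv:2606.03805*, 2026.

Daniel Halpern, Evi Micha, Ariel D. Procaccia, Benjamin Schiffer, Itai Shapira, and Shirley Zhang. AI alignment from social choice perspectives. *arXiv:2606.21550*, 2026.

Alexandros Hollender and Sonja Kraiczy. Enforcing axioms for AI alignment under loss-based rules. In *ICLR*, 2026.

H. G. Landau. On dominance relations and the structure of animal societies: III. *Bulletin of Mathematical Biophysics*, 15, 1953.

Elliott H. Lieb and Werner Liniger. Exact analysis of an interacting Bose gas. I. *Physical Review*, 130, 1963.

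Soumya Nasipuri, Sayak Ray Chowdhury, and Sanjukta Roy. Axiom satisfiability of linear rewards in alignment. *arXiv:2610.06892*, 2026.

M. E. J. Newman. Efficient computation of rankings from pairwise comparisons. *Journal of Machine Learning Research*, 24, 2023.

Karl Oelschläger. Large systems of interacting particles and the porous medium equation. *Journal of Differential Equations*, 88, 1990.

Long Ouyang et al. Training language models to follow instructions with human feedback. In *NeurIPS*, 2022.

Rikhav Shah. Achieving the highest possible Elo rating. In *Fun with Algorithms*, 2024.

Anand Siththaranjan, Cassidy Laidlaw, and Dylan Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. In *ICLR*, 2024.

Ziang Song, Tianle Cai, Jason D. Lee, and Weijie J. Su. Reward collapse in aligning large language models. *arXiv:2305.17608*, 2023.

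Leszek Szczecinski. Ranking by points and ordinal models. *arXiv:2608.23859*, 2026.

## A MARGINS UNDER AN ARBITRARY PENALTY

We prove Proposition 2.1 and then collect the tools for unanimous pairs and Condorcet winners.

### A.1 Proof of Proposition 2.1

We have $p_i>p_j$ exactly when $r_i-r_j>\beta\log(\pi_{\rm ref}(y_j)/\pi_{\rm ref}(y_i))$, so $\beta B<\Gamma_X$ is sufficient. Suppose $\beta B\ge\Gamma_X$, which forces $B>0$. Take a profile and a required pair $(i,j)$ attaining $\Gamma_X$. Permute the responses in the profile so that $y_i$ is least likely and $y_j$ is most likely under the reference. Then $p_i\le p_j$.

A majority winner is a Condorcet winner. Conversely, moving a Condorcet winner to the top of every ranking makes it a majority winner and changes no label. Hence $\Gamma_{\rm MC}=\Gamma_{\rm CC}$. □

### A.2 Unanimous pairs

**Lemma A.1.** *For every penalty,*
$$\frac1{\sup h''+n/4}\le\Gamma_{\rm PO}\le2\log\frac n{n-2},$$
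*and the lower bound holds for all four margins. For the quadratic penalty, $\Gamma_{\rm PO}$ is the root of Eq. (3.1).*

*Proof.* The lower bound follows from Eq. (2.3) and $\sigma'\le1/4$.

For the upper bound, take the two rankings $y_1\succ y_2\succ y_3\succ\dots\succ y_n$ and $y_n\succ\dots\succ y_3\succ y_1\succ y_2$. The pair $(1,2)$ is unanimous and every other pair is tied. Since $2\sigma(u)-1=\tanh(u/2)$, Eq. (2.2) is solved by $r=(g/2,-g/2,0,\dots,0)$, where
$$2h'(g/2)+\tanh(g/2)+(n-2)\tanh(g/4)=1.$$
Thus $(n-1)\tanh(g/4)\le1$, that is, $g\le2\log\frac n{n-2}$. For the quadratic penalty the displayed equation is Eq. (3.1).

Conversely, let a unanimous pair $(i,j)$ have gap $\gamma$ under the quadratic penalty. Since $\sigma(u+\gamma)-\sigma(u)\le\tanh(\gamma/4)$ for all $u$,
$$1\le b_i-b_j\le\lambda\gamma+\tanh(\gamma/2)+(n-2)\tanh(\gamma/4).$$
The right side is increasing in $\gamma$, so $\gamma\ge g$. □

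**Majority ties are not needed.** For odd $M$, the $M$ cyclic shifts of a ranking of $M$ responses give each response $(M-1)/2$ victories and no ties.

For even $n$, take $M=n-1$ and replace one response by two adjacent copies in a fixed order. Half of the scores are $n/2$ and half are $n/2-1$. The rewards are $\pm\gamma/2$, and Eq. (2.2) gives $\frac n2\tanh(\gamma/2)\le1$.

For odd $n$, take $M=n-2$ and three copies. The rewards are $\gamma,0,-\gamma$ with multiplicities $\frac{n-1}2,1,\frac{n-1}2$, and $\frac{n-1}4\tanh\gamma\le1$.

In both cases consecutive copies form a unanimous pair with gap $\gamma\le(4+o(1))/n$. None of our other constructions has ties.

### A.3 Condorcet winners

**Lemma A.2.** *Let $y_c$ be a Condorcet winner, let $a\ne c$, and put $g=r_c-r_a$. Then*
$$h'(r_c)=\sum_{j\ne c}\sigma(r_j-r_c),\tag{A.1}$$
$$b_c-b_a=h'(r_c)-h'(r_a)+\theta\,h'(r_c)(e^g-1)\tag{A.2}$$
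*for some $\theta$ with $\min_{j\ne a,c}\sigma(r_a-r_j)\le\theta\le1$.*

*Proof.* Eq. (A.1) is Eq. (2.2) with $b_c=n-1$. Subtract the first-order condition for $a$ from that for $c$, and use the identity
$$\sigma(v)-\sigma(u)=(e^{v-u}-1)\,\sigma(u)\,\sigma(-v)\tag{A.3}$$
together with $\sigma(g)-\sigma(-g)=(e^g-1)\sigma(-g)$. This gives
$$b_c-b_a=h'(r_c)-h'(r_a)+(e^g-1)\Big[\sigma(r_a-r_c)+\sum_{j\ne a,c}\sigma(r_j-r_c)\,\sigma(r_a-r_j)\Big].$$
Comparing the bracket with Eq. (A.1) proves the claim. □

For odd $M\le n-2$, the *block profile* $\tau_M$ consists of $M$ rankings. Each starts from $y_n\succ\dots\succ y_1$ and applies a different cyclic shift to the block $I=\{n-M-1,\dots,n-2\}$. The scores are $b_i=i-1$ outside $I$, and on $I$ they all equal the average of $i-1$ over $I$. Let $z$ be the common reward on $I$. The profile $\tau_1$ is unanimous.

**Lemma A.3.** *On $\tau_M$, the gap $g=r_n-r_{n-1}$ satisfies*
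$$\max\Big\{\frac12,\ 1-\frac{1+h'(r_n)}M\Big\}\;h'(r_n)\,(e^g-1)\le1.$$

*Proof.* Apply Lemma A.2 with $c=n$ and $a=n-1$. Here $b_c-b_a=1$, $h'(r_c)\geq h'(r_a)$, and $\theta\ge\sigma(r_a-z)\ge1/2$. Eq. (2.2) for $a$ gives
$$M\sigma(z-r_a)\le\sum_{j\ne a}\sigma(r_j-r_a)=1+h'(r_a)\le1+h'(r_n),$$
which yields the other lower bound on $\theta$. □

## B PROOFS FOR THE UNANIMOUS REWARD VECTOR

### B.1 Proof of Theorem 4.1

The left side of Eq. (2.2) is the gradient of the smooth, $\lambda$-strongly convex function $\sum_{i<j}\log(e^{r_i}+e^{r_j})+\frac\lambda2\|r\|_2^2$. Hence $r(b)$ is defined and smooth on all of $\mathbb R^n$. It commutes with permutations, so we may assume that $b$ and $b'$ are nondecreasing.

Let $r=r(b+t(b'-b))$ for $t\in[0,1]$. This vector is nondecreasing by Eq. (2.3), and summing Eq. (2.2) shows that its total does not depend on $t$. Differentiating in $t$ gives $(\lambda I+\Lambda)\dot r=b'-b$, where
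$$(\Lambda u)_i=\sum_jw_{ij}(u_i-u_j),\qquad w_{ij}=\sigma'(r_i-r_j).$$
Let $e^{(l)}$ be the indicator vector of $\{l+1,\dots,n\}$. Fix $1\le k<n$, and put $u=(\lambda I+\Lambda)^{-1}e^{(k)}$ and $d_l=u_{l+1}-u_l$. By symmetry of $\Lambda$ and summation by parts,
$$\frac{d}{dt}\sum_{i>k}r_i=\langle u,b'-b\rangle=\sum_{l=1}^{n-1}d_l\sum_{i>l}(b_i'-b_i).$$
The inner sums are nonnegative by assumption, so it suffices to prove $d\ge0$.

For $1\le i,l<n$, define $K_{il}=(\Lambda e^{(l)})_{i+1}-(\Lambda e^{(l)})_i$. Since $u=u_1\mathbf 1+\sum_ld_le^{(l)}$ and $\Lambda\mathbf 1=0$, taking differences in the equation for $u$ gives
$$\lambda d_i+\sum_lK_{il}d_l=\mathbb 1[i=k].\tag{B.1}$$
The entry $(\Lambda e^{(l)})_i$ equals $-\sum_{j>l}w_{ij}$ for $i\le l$, and $\sum_{j\le l}w_{ij}$ for $i>l$. Each expression is nonincreasing in $i$ on its range, because $r$ is sorted and $\sigma'$ is even and decreasing on $[0,\infty)$. Hence $K_{il}\le0$ for $i\ne l$. The column sums telescope:
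$$\sum_iK_{il}=(\Lambda e^{(l)})_n-(\Lambda e^{(l)})_1\ge0.$$

Let $S=\{i:d_i<0\}$. Then $\sum_{i\in S}K_{il}$ is nonnegative for $l\in S$ and nonpositive for $l\notin S$. Summing Eq. (B.1) over $i\in S$ gives $\lambda\sum_{i\in S}d_i\ge0$, so $S$ is empty.

Finally, any $k$ responses have total score at least $\binom k2$, with equality for $k=n$. Thus every score vector is majorized by $(0,\dots,n-1)$. □

### B.2 Sums across a cut

Let $h$ be any penalty. Summing Eq. (2.2) over $j>k$ on the unanimous profile gives
$$\Pi_k:=\sum_{i\le k<j}\sigma(x_i-x_j)=\sum_{j>k}h'(x_j).$$
The second expression shows that $\Pi_k$ is concave in $k$, with $\Pi_k=\Pi_{n-k}$ and $\Pi_0=0$. Consequently,
$$\Pi_*:=\max_k\Pi_k=\frac12\sum_j|h'(x_j)|,\qquad \Pi_k\ge\frac{2\min(k,n-k)}n\,\Pi_*.\tag{B.2}$$

**Lemma B.1.** *For every penalty:*

(a) $\Pi_k\le1/\sinh^2(g_k/2)\le4/g_k^2$ *for* $1\le k<n$.

(b) $\Pi_*\le\sum_{m\ge1}m\,\sigma(-m\Gamma_{\rm PMC})$.

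(c) *An interval of length $T$ contains at most $1+2\sqrt{\Pi_*/\sigma(-T)}$ of the $x_j$.*

(d) $\liminf_{n\to\infty}\Pi_*/n\ge s/2$.

*Proof.* (a) Put $A=\sum_{i\le k}e^{x_i-x_k}$ and $A'=\sum_{j>k}e^{x_{k+1}-x_j}$. Since $\sigma'(u)\ge e^{-|u|}/4$,
$$1=\int_{x_k}^{x_{k+1}}G'(t)\,dt\ge\tfrac14(A+A')(1-e^{-g_k}).$$
Using $\sigma(u)\le e^u$ and $AA'\le(A+A')^2/4$, we obtain
$$\Pi_k\le e^{-g_k}AA'\le\frac{4e^{-g_k}}{(1-e^{-g_k})^2}=\frac1{\sinh^2(g_k/2)}.$$

(b) At most $m$ pairs $i\le k<j$ have $j-i=m$, and each has $x_j-x_i\ge m\Gamma_{\rm PMC}$.

(c) If the interval contains $M$ points, a cut through their middle gives $\lfloor M/2\rfloor^2\sigma(-T)\le\Pi_*$.

(d) Fix $T>0$. Along any subsequence on which $\Pi_*/n$ is bounded, part (c) puts only $O(\sqrt n)$ points in $[-T,T]$. Eq. (B.2) then gives $\Pi_*\ge(n-O(\sqrt n))h'(T)/2$. Now let $T\to\infty$. □

### B.3 Proof of Theorem 4.2

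Let $h$ be quadratic or logistic, so that $h''$ is bounded. Constants may depend on $\lambda$. Put $E=h'(R)+\log n$. By Lemma B.1(a), Lemma B.1(d), and Eq. (B.2), we have $g_k^2=O(1/\min(k,n-k))$. Hence
$$\max_kg_k=O(1),\qquad \sum_kg_k^2=O(\log n).\tag{B.3}$$
Define
$$W(t)=\log(1+e^{-|t|}),\qquad U(t)=\sum_jW(t-x_j),\qquad D(t)=\sum_j\sigma'(t-x_j),$$
and let $N(t)$ count the $x_j$ below $t$. Then $G'=h''+D$, and $|D'|\le D$ because $|\sigma''|\le\sigma'$. Since $W'(t)=\sigma(t)-\mathbb 1[t>0]$ for $t\neq0$, away from the points $x_j$ we have
$$U'=-h'+(G-N).\tag{B.4}$$
We compute $U$ from this identity and then recover $D$ from $U$.

**Step 1: the shape of $U$.** For $t\ge R$, Eq. (A.1) and the bound $e^u\le2\sigma(u)$ for $u\le0$ give
$$U(t)\le e^{R-t}\sum_je^{x_j-R}\le e^{R-t}(1+2h'(R)).\tag{B.5}$$
The same bound holds for $|U'(t)|$ when $t>R$, and $U$ is even. On $(x_k,x_{k+1})$ we have $N=k$, while $G$ increases from $k-\frac12$ to $k+\frac12$. So $|G-N|\le\frac12$ there, and Eq. (B.4) shows that $U$ is $(1+2h'(R))$-Lipschitz on $\mathbb R$.

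Let $m$ be the midpoint of $[x_k,x_{k+1}]$. With all integrals taken over this interval, integration by parts gives
$$\int(G-k)\,dt=-\int(t-m)(h''+D)\,dt,\qquad \int(t-m)D\,dt=\frac12\int\Big(\frac{g_k^2}4-(t-m)^2\Big)D'\,dt.$$
Since $\int|D'|\le\int D\le1$, it follows that
$$\Big|\int_{x_k}^{x_{k+1}}(G-N)\,dt\Big|\le\frac{g_k}2\big(h'(x_{k+1})-h'(x_k)\big)+\frac{g_k^2}8.$$
By Eq. (B.3), these bounds sum to $O(E)$, and an integral over part of one gap is $O(1)$. Integrating Eq. (B.4) from $t$ to $R$ and using Eq. (B.5) yields, uniformly on $\mathbb R$,
$$U(t)=\big(h(R)-h(t)\big)_++O(E).\tag{B.6}$$

**Step 2: the range.** We have $\int W=2\sum_{j\ge1}(-1)^{j-1}/j^2=\pi^2/6$. Integrating Eq. (B.6) over $[-R,R]$ and Eq. (B.5) outside it gives
$$\frac{\pi^2n}6=2\int_0^R\big(h(R)-h(t)\big)\,dt+O\big((R+1)E\big).$$
For the quadratic penalty the right side is $\frac23\lambda R^3+O((R+1)(R+\log n))$. This first gives $R=\Theta(n^{1/3})$, and then $R^3=L^3+O(L^2)$, so $R=L+O(1)$.

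For the logistic penalty, $h(t)=\lambda|t|+O(1)$ and $E=O(\log n)$. The right side is $\lambda R^2+O((R+1)\log n)$, which gives the stated value of $R$.

**Step 3: from $U$ to the gaps.** The Fourier transform of the logistic density $\sigma'$ is $\varphi(\xi)=\pi\xi/\sinh(\pi\xi)$. Since $W''=\sigma'-\delta_0$ as distributions, $\widehat W(\xi)=(1-\varphi(\xi))/\xi^2$. The ratio
$$\frac{\varphi(\xi)}{\widehat W(\xi)}=\frac{\pi\xi^3}{\sinh(\pi\xi)-\pi\xi}$$
is smooth on $\mathbb R$, equals $6/\pi^2$ at zero, and decays exponentially together with all its derivatives. It is therefore the Fourier transform of a Schwartz function $\kappa$ with $\int\kappa=6/\pi^2$ and $\sigma'=\kappa*W$. Thus $D=\kappa*U$, and the Lipschitz bound on $U$ gives
$$\Big|D(t)-\frac6{\pi^2}U(t)\Big|\le(1+2h'(R))\int|u\,\kappa(u)|\,du=O(E).$$
Combining this with Eq. (B.6),
$$G'(t)=\frac6{\pi^2}\big(h(R)-h(t)\big)_++O(E).\tag{B.7}$$

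The mean of $G'$ on $[x_k,x_{k+1}]$ is $1/g_k$, and $h$ varies by $O(h'(R))$ on this interval. Hence
$$\frac1{g_k}=\frac6{\pi^2}\big(h(R)-h(x_k)\big)+O(E),$$
which gives both spacing formulas.

For the quadratic penalty, integrate Eq. (B.7) from $-R$ and use $|G-N|\le\frac12$ on $[-R,R]$. Since $3\lambda L^3/\pi^2=3n/4$, we get $N(Lv)/n\to\frac34\int_{-1}^v(1-t^2)\,dt$ for $|v|<1$. □

## C PROOFS FOR THE QUADRATIC PENALTY

By Lemma A.2 and Theorem 4.1, the gap $g$ between a Condorcet winner and any rival satisfies
$$1\le\lambda g+\lambda R(e^g-1)\le\lambda(R+1)(e^g-1).$$
Together with Lemma A.3 for $M=1$, this gives, for all $n\geq3$ and $\lambda>0$,
$$\log\Big(1+\frac1{\lambda(R+1)}\Big)\le\Gamma_{\rm CC}\le\log\Big(1+\frac2{\lambda R}\Big).\tag{C.1}$$

### C.1 Proof of Theorem 3.1

The claims about PO follow from Lemma A.1.

For PMC, symmetry and Eq. (B.3) give $|x_{\lceil n/2\rceil}|=O(1)$. Theorem 4.2 then gives $\max_k1/g_k=3\lambda L^2/\pi^2+O(L)$. Thus $\Gamma_{\rm PMC}\sim\pi^2/(3\lambda L^2)$, which is the stated expression.

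The stated expression for CC equals $1/(\lambda L)$, and Eq. (C.1) supplies the lower bound. For the upper bound, we show that inserting a large block barely lowers the top reward.

The limit law in Theorem 4.2 gives $\Pi_*=\frac\lambda2\sum_j|x_j|=\Theta(nR)$. By Lemma B.1(a) and Eq. (B.2), $g_{n-i}=O((iR)^{-1/2})$ for $1\le i\le n/2$. Summing,
$$R-x_{n-j}=O\big(\sqrt{j/R}\big)\qquad(1\le j\le n/2).\tag{C.2}$$

Take $\tau_M$ with odd $M=\sqrt n+O(1)$, and let $b$ and $r$ be its scores and rewards. Put $b^0=(0,\dots,n-1)$ and $w=R-x_{n-M-1}$, so that $w=O(n^{1/12})$ by Eq. (C.2). The vector $b-b^0$ is supported on $I$, has total zero, and has entries of size at most $M$. Since $r$ is constant on $I$, strong convexity gives
$$\lambda\|r-x\|_2^2\le\langle b-b^0,r-x\rangle=\sum_{i\in I}(b_i-b_i^0)(R-x_i)\le M^2w.$$
Some $i\in I$ therefore has $|z-x_i|\le\sqrt{Mw/\lambda}=O(n^{7/24})$. By Theorem 4.1,
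$$R\ge r_n\ge z\ge R-w-O(n^{7/24})=(1-o(1))R.$$
Since $R/M\to0$, Lemma A.3 gives $(1-o(1))\lambda R\,(r_n-r_{n-1})\le1$. Hence $\Gamma_{\rm CC}\le(1+o(1))/(\lambda L)$. □

### C.2 Proof of Theorem 3.2

Here $c$ and $C$ denote positive absolute constants. We repeatedly use $\log(1+Ct)\le C\log(1+t)$ for $C\ge1$ and $t\geq0$.

If $\lambda\ge n$, every margin is at least $4/(5\lambda)$ by Lemma A.1. Every margin is also at most $g_{n-1}\le1/\lambda$, because $G'\ge\lambda$.

Now let $\lambda\le n$. Lemma A.1 gives $\Gamma_{\rm PO}\asymp1/n$. Put
$$\ell=(n/\lambda)^{1/3}\ge1,\qquad \mu=\lambda\ell^2=(\lambda n^2)^{1/3},\qquad \nu=\lambda\ell=(\lambda^2n)^{1/3}.$$

**The range.** Let $k\le n/2$ be the number of $x_j\ge R/2$. For $j\le k$ we have $\Pi_{n-j}\ge\lambda jR/2$, so Lemma B.1(a) gives
$$\frac R2\le\sum_{j=1}^kg_{n-j}\le\sum_{j=1}^k2\sqrt{\frac2{\lambda jR}}\le4\sqrt{\frac n{\lambda R}}.$$
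Hence $R\le4\ell$ and $\Pi_*\le\lambda nR/2\le2\mu^2$.

**PMC, lower bound.** Write $\gamma=\Gamma_{\rm PMC}$. By Lemma B.1(c), each unit interval contains at most $C(1+\mu)$ points. Since $\sigma'(u)\le e^{-|u|}$ and $\lambda\le\mu$, we get $G'\le C(1+\mu)$, and so
$$\gamma\ge c/(1+\mu).\tag{C.3}$$
For $\mu\ge1/8$ this implies $\gamma\ge c\log(1+1/\mu)$. For $\mu<1/8$, the chain $\frac12e^{-\gamma}\le\sigma(-\gamma)\le\Pi_*\le2\mu^2$ gives $e^\gamma\ge1/(4\mu^2)\ge1+1/\mu$.

**PMC, upper bound.** By symmetry, $|x_j|\ge\gamma\,|j-\frac{n+1}2|$. Therefore $\Pi_*\ge\frac12\lambda\gamma\lfloor n^2/4\rfloor\ge\gamma\mu^3/9$. Lemma B.1(a) gives $\gamma\sinh^2(\gamma/2)\le9/\mu^3$.

The ratio $t\sinh^2(t/2)/(e^{t/3}-1)^3$ is positive and continuous on $(0,\infty)$, with limits $27/4$ and $\infty$, so it is bounded below by a positive constant. Hence $e^{\gamma/3}-1\le C/\mu$ and $\gamma\le C\log(1+1/\mu)$.

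**CC.** Since $\lambda(R+1)\le5\nu$, Eq. (C.1) gives $\Gamma_{\rm CC}\ge\frac15\log(1+1/\nu)$.

For the upper bound, Eq. (C.3) gives $\lambda R\ge\lambda(n-1)\gamma/2\ge c\lambda n/(1+\mu)$. As $\lambda n=\mu\nu$ and $\mu\ge\nu$,
$$\frac2{\lambda R}\le C\Big(\frac1\nu+\frac1{\nu^2}\Big).$$
Eq. (C.1) now yields $\Gamma_{\rm CC}\le2\log(1+C/\nu)\le C\log(1+1/\nu)$. □

## D PROOFS FOR GENERAL PENALTIES

### D.1 Proof of Theorem 5.1

The PO bound is part of Lemma A.1.

**PMC.** Let $\psi(g)=\sum_{m\ge1}m\sigma(-mg)$. This function is finite and decreasing on $(0,\infty)$, and by Riemann sums
$$\lim_{g\downarrow0}g^2\psi(g)=\int_0^\infty u\,\sigma(-u)\,du=\frac{\pi^2}{12}.$$
Lemma B.1(b) and (d) give $\liminf\psi(\Gamma_{\rm PMC})/n\ge s/2$. Hence $\Gamma_{\rm PMC}\to0$ and $\limsup n\Gamma_{\rm PMC}^2\le\pi^2/(6s)$.

**CC.** Take $\tau_M$, where $M$ is the odd one of $n-2$ and $n-3$. We claim that $r_n\to\infty$. Suppose instead that $r_n\le T$ along a subsequence, for some $T>0$. At most three responses lie outside the block, so $\sum_ih'(r_i)=0$ gives $Mh'(z)\ge-3h'(T)$. Thus $\liminf z\ge0$, and $M\sigma(z-r_n)\to\infty$. This contradicts Eq. (A.1), which bounds that quantity by $h'(T)$.

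It follows that $h'(r_n)\to s$. If $s<\infty$, the maximum in Lemma A.3 tends to $1$, so $\limsup(e^g-1)\le1/s$. If $s=\infty$, the maximum is at least $1/2$, so $g\to0$. This proves the CC bound and shows that $\inf_n\Gamma_{\rm CC}=0$ when $s=\infty$.

If $s<\infty$, then $h'$ is bounded, monotone, and continuous, so it has a modulus of continuity $\omega$ with $\omega(0+)=0$. Lemma A.2 gives $1\le\omega(g)+s(e^g-1)$ for every pair required by CC. This bounds $g$ away from zero independently of $n$. □

### D.2 Proof of Theorem 5.2

Since $h''\le\lambda/2$, Lemma A.1 gives $\Gamma_{\rm PO}\sim4/n$. As in Appendix C.1, Theorem 4.2 gives
$$\frac1{\Gamma_{\rm PMC}}=\frac{6\lambda R}{\pi^2}+O(\log n)=\frac{\sqrt{6\lambda n}}\pi+O(\log n).$$

For CC, we have $h'(t)=\lambda-2\lambda\sigma(-t)$. In the notation of Lemma A.2, Eq. (A.3) gives
$$h'(r_c)-h'(r_a)\le2\lambda\sigma(-r_c)(e^g-1)=\big(\lambda-h'(r_c)\big)(e^g-1).$$
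Substituting into Eq. (A.2), with $\theta\le1$ and $h'(r_c)>0$, yields $1\le\lambda(e^g-1)$. Thus $\Gamma_{\rm CC}\ge\log(1+1/\lambda)$ for every $n$, and Theorem 5.1 gives convergence. □

### D.3 Proof of Proposition 5.3

For a Condorcet winner $y_c$ and $\beta\le1$, Eq. (A.1) gives
$$\frac1{p_c}=\sum_je^{(r_j-r_c)/\beta}\le1+\sum_{j\ne c}e^{r_j-r_c}\le1+2h'(r_c).$$
This is at most $1+2\lambda$ for the logistic penalty. For the quadratic penalty it is at most $1+2\lambda R=O(n^{1/3})$, by Theorems 4.1 and 4.2.

Conversely, on the unanimous profile with the quadratic penalty, Eq. (C.2) places $\lfloor R\rfloor$ rewards within $O(1)$ of the top. Hence $1/p_c=\Omega(n^{1/3})$. □
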